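\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sD}{\mathsf D}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Prediction with Drifting Measurement Mechanisms:\\
Recalibration without Labels at the Labeled Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-cost sensors age while the quantity they monitor changes its
distribution. Label-shift methods handle the second change by excluding
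the first. We allow both. The target outcome distribution is unknown,
every sensor reading passes through its own unknown increasing function,
and no target outcome is observed. For a quadratic Gaussian sensor model,
under a redundancy condition that three sensors can satisfy, a convex
program on ranks and a moment correction recover the readings that the
sensors would have given without drift. For bounded outcomes with
variance at least $v$, the minimax mean squared error from $m$ target
observations has order
\[
 \frac{\log\log m}{m}+\min\Bigl\{1,\frac1{mv^2}\Bigr\},
\]
and the procedure attains it. Revealing all target outcomes removes only
the second term. At fixed $v$, a reference instrument therefore improves
recalibration by at most a constant factor. For more general response
curves and self-decomposable noise, we characterize which targets are
identified. We also construct intervals with finite-sample coverage under
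every outcome shift and drift. Whenever the target is identified, they are
asymptotically as short as the best intervals based on the true target
distribution.
\end{abstract}

\section{Introduction}

Adapting a predictor without target outcomes requires something to stay
fixed. Weighted conformal prediction is usually applied with a fixed
distribution of the outcome given the inputs \citep{Tib19}, or of the
inputs given the outcome \citep{Pod21}. \citet{Choi26} studies continuous
outcomes when the distribution of sensor readings given outcome and
context stays fixed, a form of sparse joint shift \citep{Chen22}.

That paper also exposes the weakness of this assumption. In its linear
Gaussian example, a change in the sensor and a change in the outcome
produce identical target inputs. In its five-sensor air-quality study,
nominal $90\%$ intervals cover $49\%$ of outcomes one year later. The
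experiment does not isolate the cause, but the dataset is documented to
contain sensor drift. The usual remedy is to bring back a reference
analyzer and recalibrate.

We ask whether the analyzer is needed when the outcome distribution has
changed and \emph{all} sensors have drifted. Drift here is an arbitrary
increasing distortion of each sensor's output, which includes changes in
gain, offset, and saturation. The marginal distribution of each sensor
then carries no information. We show that the dependence between sensors
is enough, for two reasons. First, redundant sensors have linear
combinations that are pure noise, and the known noise distribution
determines each distortion up to an offset. Second, a curved response
cannot be translated along itself, which determines the offsets. The
quadratic Gaussian family fitted in that air-quality study supports both
arguments.

Removing unknown distortions is the subject of blind calibration.
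\citet{Bal07} use a known signal subspace to recover linear gains up to
a scalar and part of the offsets. \citet{Tal99} treat nonlinear
distortions of mixtures of independent sources. The closest algorithmic
work is that of \citet{Lyu22}, who exploit the orthogonal complement of
the signal subspace, as we do. They allow that subspace to be unknown,
but their model is noiseless and leaves affine distortions undetermined.
Their finite-sample bound, of order $m^{-1/4}$ plus an approximation
term, concerns the squared second derivative of the remaining distortion
at a solution of a nonconvex program. Recent drift corrections match the
distribution of the readings \citep{Ali26} or use paired observations from
the two domains \citep{Dou26}. The former does not allow an arbitrary
outcome shift, and such pairs are unavailable here.

Related identification results come from econometrics. \citet{Hon93}
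treats two measurements with extreme-value noise. \citet{Evd11} uses three
measurements, \citet{Bot23} use regressors, and \citet{Hu08} use
completeness and a known location functional. The last three allow
unknown noise. With a stable mechanism, \citet{Kim26} and \citet{Xie26}
obtain asymptotic coverage for an unknown continuous outcome
distribution, and \citet{Li26} obtain finite-sample coverage for
categorical outcomes. We know of no earlier minimax rate or finite-sample
coverage guarantee when the outcome distribution and all sensor
transformations are unknown together. Our results fall into three groups.

\begin{enumerate}
\item \textbf{Identification with no stable sensor.}
For redundant sensors, the only ambiguity is a translation of the
noiseless signal. Curvature removes it (Proposition~\ref{prop:id}).

\item \textbf{Optimal recalibration without target outcomes.}
This is the main result. A convex program attains the exact minimax order
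in both sample size and outcome variance, with no smoothness assumption
on the drift or the outcome distribution. A lower bound for labeled data
shows how little target outcomes would add
(Theorems~\ref{thm:upper} and~\ref{thm:minimax}).

\item \textbf{Coverage and length under both changes.}
Any Lipschitz interval rule for stable sensors transfers to drifted
sensors at a length cost of order $\sqrt{\log m/m}$ at fixed variance
(Corollary~\ref{cor:transfer}). A second construction combines
finite-sample coverage with asymptotic oracle length
(Theorem~\ref{thm:oracle}). Both allow an estimated source mechanism.
\end{enumerate}

\section{Sensor drift models and identification}

We first define the drift model and then determine what unlabeled
readings reveal about it. Two examples show the role of our conditions.

\subsection{Prediction data and the drift model}

The outcome $Y$ takes values in a closed interval $\mathcal Y$. In the
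source population we observe $Y$ and the readings of $d$ sensors,
\[
 U=g(Y)+\varepsilon\in\R^d .
\]
The response curve $g$ is continuous and injective. The noise
$\varepsilon$ has a density and is independent of $Y$. We call
$\vartheta=(g,\text{law of }\varepsilon)$ the \emph{mechanism}.
In the target population,
\begin{equation}
 Y\sim G,\qquad U=g(Y)+\varepsilon,\qquad Z_j=T_j(U_j),\quad j=1,\dots,d,
 \label{eq:model}
\end{equation}
where $\E|g(Y)|^2<\infty$ and each $T_j$ is strictly increasing, possibly
discontinuous. Both $G$ and $T=(T_1,\dots,T_d)$ are unknown. Stable
measurement is the case $T=\mathrm{id}$. In general the target need not
have a density ratio with respect to the source.

We observe independent target readings $Z_1,\dots,Z_m$, independent of
the source data, and predict $Y_*$ from a new reading $Z_*$. We write
$Z_{ij}$ for sensor $j$ in observation $i$, and $F_j$ for the target
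distribution function of the undrifted reading of sensor $j$. With
finitely many observed contexts, the results apply within each context,
and the drift may differ between contexts.

\subsection{Redundancy, curvature, and identification}

An infinitely divisible law on $\R$ is \emph{self-decomposable} exactly
when its L\'evy measure has a density $\nu(u)/|u|$, with $\nu$
nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$
\citep[Corollary~15.11]{Sat99}. Examples include the Gaussian, Laplace,
logistic, Gumbel, and Student laws.

\begin{definition}[Redundant mechanism]
A mechanism is redundant if the following hold.
\begin{enumerate}
\item[(i)] The noise is centered and square integrable, with an almost
everywhere positive density. It is the sum of a $\N(0,\Sigma)$ vector and
an independent vector with independent self-decomposable coordinates
having no Gaussian part. Either summand may vanish.
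\item[(ii)] There is a positive semidefinite $M$ such that $Mg(y)$ does
not depend on $y$, and $M_{jj}>0$ and $\omega_j:=(M\Sigma)_{jj}\ge0$ for
every $j$.
\end{enumerate}
\end{definition}

For independent noise coordinates, (ii) says that each sensor's mean
response is an affine function of the other mean responses. One can then
take $M$ to be the projection orthogonal to all differences $g(y)-g(y')$.
Installing two copies of each sensor always achieves this.

\begin{proposition}[Identification under drift]\label{prop:id}
Fix a redundant mechanism. If $(G,T)$ and $(\wt G,\wt T)$ give the same
law of $Z$, then $g(\wt Y)$ has the law of $g(Y)+b$ for some $b\in\R^d$.
The law of $Z$ determines the law of $(Y,Z)$ if and only if
\begin{equation}
 \Prob_G\{g(Y)+b\in g(\mathcal Y)\}<1\qquad\text{for every }b\ne0.
 \label{eq:curv}
\end{equation}
In that case it also determines $T$ almost everywhere. Condition
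\eqref{eq:curv} holds for every nondegenerate $G$ when
$g(y)=a+B(y,\psi(y))^\top$, with $B$ of rank two and $\psi$ strictly convex.
\end{proposition}

Under \eqref{eq:curv}, measurement stability within this model becomes a
property of the observable distribution. The proof in
Appendix~\ref{app:id} combines a Stein identity with Young's inequality
for inverse functions.

\subsection{What the two conditions rule out}

A single sensor has no redundancy. If its noise has a positive density,
every $G$ can be matched to the observed readings by a suitable $T$.

Redundancy without curvature is also insufficient. Let $g(y)=a+by$ on
$\mathcal Y=\R$. Adding $s$ to every outcome can be hidden by the drift
$u\mapsto T(u-sb)$. A set $\wh C$ that is valid for all targets must
therefore satisfy $\Prob(Y_*+s\in\wh C)\ge1-\alpha$ for all $s$.
Integrating over $s$ gives infinite expected length, however many
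sensors are used.

\section{Recalibration, estimation error, and coverage}

We now give a recalibration procedure, determine its error and the value
of target outcomes, and derive prediction intervals. From here on,
outcomes have a known bounded range, rescaled to $\mathcal Y=[-1,1]$, and
$m\ge16$.

\subsection{Recalibration by a convex program}\label{sec:algo}

\paragraph{Gaussian model.}
Until Section~\ref{sec:oracle}, assume
\[
 g(y)=a+B(y,y^2)^\top,\qquad\varepsilon\sim\N(0,\Sigma).
\]
The parameter $\vartheta=(a,B,\Sigma)$ lies in a known compact set
$\Theta$ on which $B$ has rank two and $\Sigma$ is positive definite.
We fix a Lipschitz map $\vartheta\mapsto M$ on $\Theta$ such that
\begin{equation}
 M\succeq0,\qquad MB=0,\qquad\omega_j=(M\Sigma)_{jj}>0\quad\text{for all }j.
 \label{eq:M}
\end{equation}
Write $B^+=(B^\top B)^{-1}B^\top$. If the range of $B$ contains no
coordinate axis, which is generic for $d\ge3$, then $M=I-BB^+$ works for
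every diagonal $\Sigma$ and for nearby covariances.
Let $\wh\vartheta\in\Theta$ be a source estimate and put
$\eta=|\wh\vartheta-\vartheta|$. Hats on $M$, $\omega$, and
$\Omega=B^+\Sigma B^{+\top}$ denote evaluation at $\wh\vartheta$.

\paragraph{Step 1: centered readings.}
Let $R_{ij}$ be the rank of $Z_{ij}$ within sensor $j$. For an $m\times d$
array $x$ with rows $x_i$, let $x_{[r]j}$ be the entry $x_{ij}$ with
$R_{ij}=r$. For $1\le r<m$, put $\bar r=\min(r,m-r)$ and
$\ell_r=\log(em/\bar r)$. Given a constant $A$, let $\wh x$ solve
\begin{equation}
\begin{gathered}
 \text{minimize}\quad
 \frac12\sum_{i=1}^m x_i^\top\wh Mx_i
 -\sum_{j=1}^d\wh\omega_j\sum_{r=1}^{m-1}\log\bigl(x_{[r+1]j}-x_{[r]j}\bigr)\\
 \text{subject to}\quad\sum_i x_i=0,\qquad
 0<x_{[r+1]j}-x_{[r]j}\le\frac{A}{\bar r\sqrt{\ell_r}}.
\end{gathered}
\label{eq:program}
\end{equation}
The objective is strictly convex in the spacings and diverges when one
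tends to zero, so there is a unique solution.

The program is based on Stein's identity. Whatever $G$ is, the density
$f_j$ of $F_j$ satisfies
\[
 \E\bigl[\{M(U-a)\}_j\,\mathbf 1\{U_j>t\}\bigr]=\omega_jf_j(t).
\]
The stationarity equations of \eqref{eq:program} are the sample version,
with a reciprocal spacing in place of $mf_j$. For $\Sigma=I$ and
$M=I-BB^+$, the weight $\omega_j$ is one minus the leverage of sensor $j$.
It corrects the incidental-parameter bias of \citet{Ney48}, in the spirit
of restricted likelihood \citep{Pat71}. Log spacings go back to
\citet{Che83}, convexity of negative entropy in the quantile function to
\citet{McC97}, and \citet{Are23} also optimize over latent
pseudo-observations.

\paragraph{Step 2: offsets.}
Let $\mu$ and $v$ be the mean and variance of $G$. The vector
$S=B^+(U-\E U)$ equals $(Y-\mu,Y^2-\E Y^2)^\top$ plus independent
$\N(0,\Omega)$ noise. Since
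$\operatorname{Cov}(Y,Y^2)=\E(Y-\mu)^3+2\mu v$,
\begin{equation}
 \E S_1^2=v+\Omega_{11},\qquad\E\{S_1(S_2-S_1^2)\}=2\mu v+\Omega_{12}.
 \label{eq:moments}
\end{equation}
Thus centered readings reveal the outcome mean. With
$\wh S_i=\wh B^+\wh x_i$ and brackets denoting clipping, set
\[
 \wh v=\Bigl[\frac1m\sum_i\wh S_{i1}^2-\wh\Omega_{11}\Bigr]_{[0,1]},\quad
 \wh w=\frac1m\sum_i\wh S_{i1}(\wh S_{i2}-\wh S_{i1}^2)-\wh\Omega_{12},\quad
 \wh\mu=\Bigl[\frac{\wh w}{2\wh v}\Bigr]_{[-1,1]},
\]
with $\wh\mu=0$ if $\wh v=0$. The recalibrated readings are
\[
 \wh U_i=\wh x_i+\wh o,\qquad
 \wh o=\wh a+\wh B(\wh\mu,\wh\mu^2+\wh v)^\top .
\]

\subsection{Estimation error with and without target outcomes}

\begin{theorem}[Recalibration error]\label{thm:upper}
There is an $A_0$, depending only on $\Theta$ and the map $M$, with the
following property. For each $A\ge A_0$ there is a constant $C$ such that,
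for all $m$, $\vartheta$, $G$, and $T$, conditionally on the source data,
\[
 \E\,\frac1m\sum_{i=1}^m|\wh U_i-U_i|^2
 \le C\left[\frac{\log\log m}{m}
 +\min\Bigl\{1,\frac{m^{-1}+\eta^2}{\Var_G(Y)^2}\Bigr\}\right].
\]
\end{theorem}

Least squares on $N$ source pairs with a well-conditioned design gives
$\E\eta^2=O(1/N)$. Estimating the mechanism then leaves the order
unchanged if $N\ge m$.

To assess optimality, treat $\vartheta$ as known and define
\[
 \mathfrak R_m(v)=\inf_{\check U}\ \sup_{\Var_G(Y)\ge v,\ T}\
 \E\,\frac1m\sum_{i=1}^m|\check U_i-U_i|^2,
\]
where $\check U$ is any estimator based on $Z_1,\dots,Z_m$. Define
$\mathfrak R_m^{\rm lab}(v)$ in the same way for estimators that also see
$Y_1,\dots,Y_m$.

\begin{theorem}[Minimax error and the value of labels]\label{thm:minimax}
Uniformly over $m\ge16$, $0<v\le1/4$, and $\vartheta\in\Theta$,
\[
 \mathfrak R_m(v)\asymp\frac{\log\log m}{m}+\min\Bigl\{1,\frac1{mv^2}\Bigr\},
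 \qquad
 \mathfrak R_m^{\rm lab}(v)\asymp\frac{\log\log m}{m}.
\]
The labeled lower bound holds for each fixed, known $G$, even when only
one sensor drifts and its drift is smooth.
\end{theorem}

The first term is the cost of learning the shapes of the distortions, and
labels do not reduce its order. The second is the cost of locating the
outcomes on the response curve. Consistent recalibration without labels
is possible exactly when $mv^2\to\infty$. This term has the same form as
the $1/(m\kappa^2)$ coverage cost that \citet{Choi26} finds for estimating
a Gaussian variance through a stable sensor with signal-to-noise ratio
$\kappa$.

\subsection{Transferring an interval rule to drifted sensors}

Include the test reading in the array, and let $m$ count it. Put
$\bar R_j=\min(R_{*j},m+1-R_{*j})$. For an interval $I$, write $I\pm t$
for its enlargement by $t$ at both ends.

\begin{corollary}[Length cost of drift]\label{cor:transfer}
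In the setting of Theorem~\ref{thm:upper}, suppose
$\Prob(\eta>C_0\sqrt{\log m/m})\le1/m$. There are constants $C_1,C_2$,
depending only on $\Theta$, $M$, $A$, and $C_0$, for which the following
holds. Let $I(u)$ be an interval rule with $\Lambda$-Lipschitz endpoints,
$\Lambda\ge1$, and set
\[
 \rho=C_1\sqrt{\frac{\log m}m}
 \Bigl\{\frac1{\wh v}+\sum_j\Bigl(\frac m{\bar R_j}\Bigr)^{3/4}\Bigr\},
 \qquad
 \wh C=\{I(\wh U_*)\pm\Lambda\rho\}\cap[-1,1].
\]
Then, for all $G$ and $T$,
\[
 \Prob(Y_*\in\wh C)\ge\Prob\{Y_*\in I(U_*)\}-\frac2m,\qquad
 \E|\wh C|\le\E|I(U_*)|+\frac{C_2\Lambda}{\Var_G(Y)}\sqrt{\frac{\log m}m}.
\]
\end{corollary}

The coverage bound needs no lower bound on the variance, because the
interval widens when $\wh v$ is small. For a known mechanism, one choice
of $I(u)$ is centered at $\{B^+(u-a)\}_1$ with half-width
$\Omega_{11}^{1/2}\Phi^{-1}(1-\alpha/2+1/m)$, where $\Phi$ is the standard
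normal distribution function and $m>2/\alpha$. It gives coverage at least
$1-\alpha$ for every target.

\subsection{Finite-sample coverage with oracle length}\label{sec:oracle}

A fixed rule does not adapt to $G$. We now return to general mechanisms
and compare with $L^*$, the infimum of expected lengths of intervals
$I(Z)$ having coverage at least $1-\alpha$ under the true target. We use
the established device of requiring validity over a confidence set for
the unknown distribution \citep{Ber94,Ign22}.

Let $W=(F_1(U_1),\dots,F_d(U_d))$. The law $\Pi_{\vartheta,G}$ of $(W,Y)$
and the distribution function $K_{\vartheta,G}$ of $W$ do not depend on
$T$. Apply the empirical marginal distribution functions of
$Z_1,\dots,Z_m$ to $Z_i$ and to an independent $Z_*$, obtaining $\wh W_i$
and $\wh W_*$. Let $\wh K$ be the empirical distribution function of the
$\wh W_i$. Let $\wh\Theta$ be a source confidence set with
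$\Prob(\vartheta\notin\wh\Theta)\le\beta$, where $\beta+1/m\le\alpha$. Put
\[
 \delta_m=\sqrt{\frac{\log(2m^{d+1})}{2m}}+\frac dm,\qquad
 \wh{\mathcal M}=\bigl\{\Pi_{\vartheta',G'}:\vartheta'\in\wh\Theta,\
 \|K_{\vartheta',G'}-\wh K\|_\infty\le(d+1)\delta_m\bigr\}.
\]
Fix closed interval rules $I_k(w)\subset[-2,2]$ on $[0,1]^d$, with
$I_1=[-1,1]$, that are uniformly dense among such rules with continuous
endpoints. Repeating terms if necessary, arrange that the endpoints of
$I_k$ are $k$-Lipschitz in the maximum norm. Call $k$ \emph{certified} if
\[
 \Pi\{Y\in I_k(W)\}\ge1-\alpha+\beta+1/m
 \qquad\text{for all }\Pi\in\wh{\mathcal M}.
\]
The index $1$ is always certified. Let $\wh k$ minimize
$m^{-1}\sum_i|I_k(\wh W_i)|+k\sqrt{\delta_m}$ over certified indices, and
return $\wh C=\{I_{\wh k}(\wh W_*)\pm\wh k\delta_m\}\cap[-1,1]$.

\begin{theorem}[Coverage and oracle length]\label{thm:oracle}
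For every $G$ and $T$, $\Prob(Y_*\in\wh C)\ge1-\alpha$.
Suppose also that $\vartheta$ is redundant and \eqref{eq:curv} holds.
As $m\to\infty$, let $\beta\to0$ and let $\wh\Theta$ shrink to $\vartheta$
in probability, for uniform convergence of $g$ and weak convergence of the
noise law. Then $\limsup_m\E|\wh C|\le L^*$.
\end{theorem}

\section{Conclusion}

Redundant sensors with a curved response can separate their own drift
from a change in the outcome distribution. In the quadratic Gaussian
model, a convex program does so at the minimax rate, which at fixed
outcome variance is also the rate with a reference instrument.
Finite-sample coverage and asymptotic oracle length remain available when
no sensor is stable.

The model still assumes that drift acts on the noisy reading, so that the
response curve and noise law before the distortion are preserved. Our
constants grow quickly with the ratio of signal range to noise level. The
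sharp rate is proved only for Gaussian noise, and we do not claim that the
length cost in Corollary~\ref{cor:transfer} is optimal. The construction in
Theorem~\ref{thm:oracle} comes with no rate or efficient algorithm. We
have run no experiments, so whether this drift model explains the
air-quality failures remains open.

\appendix
\section{Proofs and supporting lemmas}

\subsection{Proof of Proposition~\ref{prop:id} (identification under drift)}
\label{app:id}

\begin{proof}
In this proof, subscripts denote coordinates. Subtract a constant from $g$
so that $MU=M\varepsilon$.

\emph{A Stein identity.}
Let $\xi$ be centered, square integrable, and infinitely divisible, with
no Gaussian part and L\'evy density $\nu(u)/|u|$. For bounded Lipschitz
$h$, \citet[Theorem~3.1]{Arr19} give
$\E\{\xi h(\xi)\}=\E\int\{h(\xi+u)-h(\xi)\}\operatorname{sgn}(u)\nu(u)\,du$.
Apply this conditionally to the non-Gaussian part of $\varepsilon_j$, and
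integrate by parts in the Gaussian part. For nondecreasing $h$ we obtain
\begin{equation}
 \E\{(MU)_jh(U_j)\}=\omega_j\E h'(U_j)
 +M_{jj}\E\int|h(U_j+u)-h(U_j)|\,\nu_j(u)\,du.
 \label{eq:stein}
\end{equation}
This extends to increasing, locally absolutely continuous $h$ with
$\E h(U_j)^2<\infty$. To see this, keep $h(0)$ and replace $h'$ by
$\min(h',n)\mathbf 1_{[-n,n]}$. Then use dominated convergence on the left
and monotone convergence on the right. Taking $h=\mathrm{id}$ shows that
$\E\{(MU)_jU_j\}=\lambda_j:=\omega_j+M_{jj}\int|u|\nu_j(u)\,du$ for every $G$.

\emph{Comparing two targets.}
Equal laws of $Z$ imply that $U$ and $\wt U$ have the same copula. We may
therefore take $\wt U_j=h_j(U_j)$, where $h_j=\wt F_j^{-1}\circ F_j$. The
marginal densities are positive almost everywhere, so $h_j$ and $h_j^{-1}$
are locally absolutely continuous increasing bijections of $\R$. Now
\begin{equation}
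 \E(\wt U-U)^\top M(\wt U-U)=\sum_j\Bigl[2\lambda_j
 -\E\{(MU)_jh_j(U_j)\}-\E\{(M\wt U)_jh_j^{-1}(\wt U_j)\}\Bigr].
 \label{eq:energy}
\end{equation}
Put $\chi(u)=h_j(U_j+u)-h_j(U_j)$. Its inverse is
$\chi^{-1}(u)=h_j^{-1}(\wt U_j+u)-h_j^{-1}(\wt U_j)$. By \eqref{eq:stein}
for each target, the two expectations in the bracket sum to
\[
 \omega_j\E\Bigl\{h_j'(U_j)+\frac1{h_j'(U_j)}\Bigr\}
 +M_{jj}\E\int\bigl\{|\chi(u)|+|\chi^{-1}(u)|\bigr\}\nu_j(u)\,du.
\]
The first term is at least $2\omega_j$. Young's inequality gives
$\int_0^s(\chi+\chi^{-1})\ge s^2=\int_0^s2u\,du$ for $s>0$. On
$(0,\infty)$, the nonincreasing function $\nu_j$ is almost everywhere a
mixture of indicators of intervals $(0,s)$. The negative half-line is
treated in the same way. Hence the second term is at least
$2M_{jj}\int|u|\nu_j(u)\,du$.

Thus \eqref{eq:energy} is nonpositive, and $M\{h(U)-U\}=0$ almost surely.
By continuity and positivity of the joint density, $M\{h(u)-u\}=0$ for all
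$u\in\R^d$. Varying $u_j$ alone and using $M_{jj}>0$ gives $h(u)=u+b$.
The noise is infinitely divisible, so its characteristic function has no
zeros. Cancelling it shows that $g(\wt Y)$ has the law of $g(Y)+b$.

\emph{The criterion.}
Under \eqref{eq:curv}, $b=0$ and $\wt G=G$. The functions
$T_j\circ F_j^{-1}$ and $\wt T_j\circ F_j^{-1}$ are then versions of the
same quantile function, so $T=\wt T$ almost everywhere. If
\eqref{eq:curv} fails at $b\ne0$, take $\wt Y=g^{-1}(g(Y)+b)$ and
$\wt T(u)=T(u-b)$. This preserves $Z$ and changes $\E g(Y)$.

For the last claim, suppose $g(Y)+b\in g(\mathcal Y)$ almost surely. Then
$b=B(b_1,b_2)^\top$ and $\psi(Y+b_1)-\psi(Y)=b_2$ almost surely. If
$b_1\ne0$, the left side is strictly monotone in $Y$, so $G$ is degenerate.
Otherwise $b=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (recalibration error)}

We compare $\wh x$ with the array of population quantiles
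\[
 q_{[r]j}=F_j^{-1}(p_r),\qquad p_r=r/(m+1).
\]
Lemma~\ref{lem:quant} shows that $q$ is close to the array $U$ of undrifted
readings. Lemma~\ref{lem:resid} shows that $q$ nearly satisfies the
stationarity equations. Lemma~\ref{lem:stab} turns this into a bound on
the solution.

\paragraph{Notation and Hardy's inequality.}
Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\Theta$,
$M$, and $A$. For arrays indexed by $(i,j)$ or $(r,j)$, put
$\langle x,z\rangle=m^{-1}\sum xz$ and $\|x\|_p^p=m^{-1}\sum|x|^p$, summing
over all entries. Products and quotients of arrays are entrywise, except
that $x\wh M$ is a matrix product. We write $x^\circ$ for $x$ with its
column means removed, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.
Define
\[
 (\sD x)_{rj}=\bar r\,(x_{[r+1]j}-x_{[r]j}),\qquad
 (\sS z)_{rj}=\frac1{\bar r}\sum_{k>r}z^\circ_{[k]j}.
\]
The map $\sD$ is a bijection from centered arrays onto $\R^{(m-1)\times d}$.
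Summation by parts gives $\langle z,x\rangle=\langle\sS z,\sD x\rangle$ for
centered $x$. Up to sign, $(\sS z)_{rj}$ is the average of the first or
last $\bar r$ ranked entries of $z^\circ$. The discrete Hardy inequality
and duality therefore give, for each fixed $1<p<\infty$,
\begin{equation}
 \|\sS z\|_p\lesssim\|z\|_p,\qquad\|x^\circ\|_p\lesssim\|\sD x\|_p.
 \label{eq:hardy}
\end{equation}
Also, $(\sS z)_{rj}$ is a linear form in column $j$ whose squared
coefficients sum to at most $1/\bar r$.

\begin{lemma}[Quantiles and order statistics]\label{lem:quant}
Let $J_j=f_j\circ F_j^{-1}$, $s_j=-f_j'/f_j$, and $\bar p=\min(p,1-p)$. Then
\[
 J_j(p)\asymp\bar p\sqrt{\log(e/\bar p)},\quad
 1+|F_j^{-1}(p)|\asymp\sqrt{\log(e/\bar p)},\quad
 |s_j(t)|\lesssim1+|t|,\quad|s_j'|\lesssim1.
\]
Moreover,
$\|U_{[r]j}-q_{[r]j}\|_{\psi_2}\lesssim\min(r,m+1-r)^{-1/2}$ and
$\E\|U-q\|_2^2\lesssim\log\log m/m$.
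\end{lemma}

\begin{proof}
Put $\sigma^2=\Sigma_{jj}$ and $L=\max|g_j|$. For $t=F_j^{-1}(p)$ we have
$|t-\sigma\Phi^{-1}(p)|\le L$, which gives the quantile bound. If
$p\ge1/2$, then $t\ge-L$. The hazard $f_j(t)/\{1-F_j(t)\}$ is a weighted
average of the hazards of $\N(g_j(y),\sigma^2)$ at $t$, each of order
$1+|t|$. This gives the bound on $J_j$, and $p\le1/2$ is symmetric. The
score bounds follow from
\[
 s_j(t)=\frac{t-\E\{g_j(Y)\mid U_j=t\}}{\sigma^2},\qquad
 s_j'(t)=\frac1{\sigma^2}-\frac{\Var\{g_j(Y)\mid U_j=t\}}{\sigma^4}.
\]

The bound on $J_j$ makes $F_j^{-1}\circ\Phi$ Lipschitz. It therefore
suffices to prove the last two claims for standard normal order statistics
$X_{(r)}$. Put $r'=\min(r,m+1-r)$ and $\varphi=(-\log\Phi)''$. This function
is positive, and bounded away from zero on $(-\infty,0]$. The negative log
density of $X_{(r)}$ has second derivative
$1+(r-1)\varphi(t)+(m-r)\varphi(-t)\gtrsim r'$. Concentration for strongly
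log-concave laws \citep{Led01} gives
$\|X_{(r)}-\E X_{(r)}\|_{\psi_2}\lesssim(r')^{-1/2}$. The variable
$\Phi(X_{(r)})$ has a log-concave beta density with mean $p_r$, so it falls
on each side of $p_r$ with probability at least $1/e$ \citep{Gru60}. Hence
$|\E X_{(r)}-\Phi^{-1}(p_r)|\lesssim(r')^{-1/2}$.

The expected squared quadratic Wasserstein distance between the normal
empirical law and $\N(0,1)$ is $O(\log\log m/m)$
\citep[Corollary~6.14]{Bob19}. The squared distance from $\N(0,1)$ to the
uniform law on the points $\Phi^{-1}(p_r)$ is
\[
 \sum_r\int_{(r-1)/m}^{r/m}\{\Phi^{-1}(p)-\Phi^{-1}(p_r)\}^2dp
 \lesssim\frac1m\sum_r(r')^{-2}\lesssim\frac1m,
\]
because $(\Phi^{-1})'(p)\lesssim1/\bar p$. The triangle inequality
completes the proof.
\end{proof}

By the lemma, $u^*:=\sD q$ is deterministic and
$u^*_{rj}\asymp\ell_r^{-1/2}$, with constants independent of $A$. Choose
$A_0$ so that $2u^*_{rj}\le A_0\ell_r^{-1/2}$ for all $m$, $G$, and
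$\vartheta$. Define the residual array
\[
 \mathbf e=u^*\,\sS(q\wh M)-\wh\omega,
\]
where $\wh\omega$ has entry $\wh\omega_j$ throughout column $j$.

\begin{lemma}[Residual at the quantiles]\label{lem:resid}
For $p\in\{4/3,2\}$ we have $\|\mathbf e\|_p\lesssim\eta+X_p$, where
$X_p\ge\|U-q\|_p$ depends only on the target sample and
\[
 \E X_2^2\lesssim\frac{\log\log m}m,\qquad
 \|X_2\|_{\psi_2}\lesssim\sqrt{\frac{\log m}m},\qquad
 \|X_{4/3}\|_{\psi_2}\lesssim\frac1{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Since $MU_i=Ma+M\varepsilon_i$, we can write
$(q\wh M)_{ij}=(Ma)_j+z_{ij}+\zeta_{ij}+\omega_js_j(q_{ij})$, where
\begin{align*}
 z_{ij}&=\{(\wh M-M)q_i+M(q_i-U_i)\}_j+\omega_j\{s_j(U_{ij})-s_j(q_{ij})\},\\
 \zeta_{ij}&=(M\varepsilon_i)_j-\omega_js_j(U_{ij}).
\end{align*}
Consequently,
\begin{equation}
 \mathbf e=u^*\sS z+u^*\sS\zeta+\omega\{u^*\sS s(q)-1\}+\omega-\wh\omega.
 \label{eq:decomp}
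\end{equation}
Lemma~\ref{lem:quant} gives $\|q\|_p\lesssim1$. By \eqref{eq:hardy}, the
first term and $\omega-\wh\omega$ have norms $O(\eta+\|U-q\|_p)$.

\emph{The deterministic term.}
Fix a column, drop its index, and put $t_r=F^{-1}(p_r)$. Since
$J'=-s\circ F^{-1}$ and $s$ is Lipschitz,
\[
 (m+1)\{J(p_k)-J(p_{k+1})\}=s(t_{k+1})+O(t_{k+1}-t_k).
\]
The quantities $t_m-t_1$, $\max_k|s(t_k)|$, $mJ(p_1)$, and $mJ(p_m)$ are
all $O(\sqrt{\log m})$. Summing gives
$\sum_{k>r}s(t_k)=(m+1)J(p_r)+O(\sqrt{\log m})$ and
$\sum_ks(t_k)=O(\sqrt{\log m})$. The mean value theorem gives
$1/(t_{r+1}-t_r)=(m+1)J(p_r)+O(\sqrt{\log m})$. Therefore
\[
 |\{u^*\sS s(q)\}_{rj}-1|\lesssim\frac{\sqrt{\log m}}{\bar r\sqrt{\ell_r}}.
\]
Splitting at $\bar r=\sqrt m$ shows that the squares of these bounds have a
bounded sum. The third term of \eqref{eq:decomp} thus has norm $O(m^{-1/2})$.

\emph{The noise term.}
By the formula for $s_j$,
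\[
 \zeta_{ij}=\Bigl\{(M\varepsilon_i)_j-\frac{\omega_j}{\Sigma_{jj}}\varepsilon_{ij}\Bigr\}
 +\frac{\omega_j}{\Sigma_{jj}}\bigl[\E\{g_j(Y_i)\mid U_{ij}\}-g_j(Y_i)\bigr].
\]
The first summand is Gaussian and independent of $(Y_i,\varepsilon_{ij})$,
because $\omega_j$ is the covariance of $(M\varepsilon_i)_j$ and
$\varepsilon_{ij}$. The second is bounded and centered given $U_{ij}$.
Given column $j$ of $U$, which fixes its ranks, the $\zeta_{ij}$ are
independent, centered, and uniformly sub-Gaussian. Hence
$\|(\sS\zeta)_{rj}\|_{\psi_2}\lesssim\bar r^{-1/2}$.

Take $X_p=m^{-1/2}+\|U-q\|_p+\|u^*\sS\zeta\|_p$. The bound on $\E X_2^2$
follows from Lemma~\ref{lem:quant} and
$\sum_r1/(\bar r\ell_r)\lesssim\log\log m$. Minkowski's inequality, applied
to each moment of order at least two, gives
$\|X_p\|_{\psi_2}\lesssim(m^{-1}\sum_r\bar r^{-p/2})^{1/p}$. This proves
the other two bounds.
\end{proof}

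\begin{lemma}[Stability of the program]\label{lem:stab}
The array $\delta=\wh x-q^\circ$ satisfies, deterministically,
\[
 \|\sD\delta\|_2\lesssim\|\mathbf e\|_2,\qquad
 \|\sD\delta\|_{4/3}\lesssim\|\mathbf e\|_{4/3}+m^{1/4}\|\mathbf e\|_2^2.
\]
\end{lemma}

\begin{proof}
\emph{Convexity.}
In the coordinates $u=\sD x$, the constraints are
$0<u_{rj}\le A\ell_r^{-1/2}$, and the gradient of the objective is
$\Gamma(u)=\sS(x\wh M)-\wh\omega/u$. In particular,
$\mathbf e=u^*\Gamma(u^*)$. Put $\wh u=\sD\wh x$ and
$\tau=\sD\delta/u^*$, so that $0<1+\tau\lesssim1$. Since $u^*$ is feasible,
$\langle\Gamma(\wh u),\wh u-u^*\rangle\le0$. Thus
\[
 \langle\delta\wh M,\delta\rangle
 +\Bigl\langle\wh\omega,\frac{\tau^2}{1+\tau}\Bigr\rangle
 =\langle\Gamma(\wh u)-\Gamma(u^*),\wh u-u^*\rangle
 \le-\langle\mathbf e,\tau\rangle .
\]
As $\wh M\succeq0$ and $\wh\omega_j\gtrsim1$, we get
$\|\tau\|_2\lesssim\|\mathbf e\|_2$, which proves the first claim.

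\emph{Linearization.}
Put $\xi=\{\mathbf e+u^*\sS(\delta\wh M)\}/\wh\omega$. By
\eqref{eq:hardy}, $\|\xi\|_2\lesssim\|\mathbf e\|_2$. Coordinatewise
optimality reads
\[
 \frac1{1+\tau_{rj}}=\max\Bigl\{1+\xi_{rj},\ \frac{u^*_{rj}\sqrt{\ell_r}}A\Bigr\}.
\]
The second entry of the maximum is at most $1/2$. Where $|\xi|\le1/2$,
this gives $|\tau+\xi|\le2\xi^2$. Elsewhere, boundedness of $\tau$ gives
$|\tau+\xi|\lesssim\xi^2$. Since
$\|\xi^2\|_{4/3}\le m^{1/4}\|\xi\|_2^2$, the array
\begin{equation}
 \mathbf r:=\wh\omega\tau+u^*\sS(\delta\wh M)=-\mathbf e+\wh\omega(\tau+\xi)
 \label{eq:lin}
\end{equation}
satisfies
$\|\mathbf r\|_{4/3}\lesssim\|\mathbf e\|_{4/3}+m^{1/4}\|\mathbf e\|_2^2$.

\emph{Duality.}
We use an argument of Aubin--Nitsche type from numerical analysis. On
centered arrays, define the symmetric form
\[
 \mathcal B(x,y)=\langle x\wh M,y\rangle
 +\langle\wh\omega\,\sD x/u^*,\sD y/u^*\rangle .
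\]
Then $\mathcal B(x,x)\gtrsim\|x\|_2^2$ by \eqref{eq:hardy}, and
$\mathcal B(\delta,y)=\langle\mathbf r,\sD y/u^*\rangle$. Given $\gamma$
with $\|\gamma\|_4\le1$, let $\phi$ be the centered array with
$\mathcal B(\phi,y)=\langle\gamma,y\rangle$ for all centered $y$. Taking
$y=\phi$ gives $\|\phi\|_2\lesssim1$. Entrywise, the equation is
\begin{equation}
 \wh\omega\,\sD\phi=(u^*)^2\,\sS(\gamma-\phi\wh M).
 \label{eq:dual}
\end{equation}
Fix $0<\kappa<1/2$. If $\bar r\le\kappa m$, then
$(u^*_{rj})^2\lesssim1/\log(1/\kappa)$. If $\bar r>\kappa m$, then
$|(\sS z)_{rj}|\le\kappa^{-1/2}\|z\|_2$ for every $z$. With
\eqref{eq:hardy}, these give
\[
 \|\phi\|_4\lesssim\|\sD\phi\|_4
 \lesssim\frac{1+\|\phi\|_4}{\log(1/\kappa)}+\kappa^{-1/2}.
\]
A sufficiently small constant $\kappa$ yields $\|\phi\|_4\lesssim1$, and
then \eqref{eq:dual} yields $\|\sD\phi/u^*\|_4\lesssim1$. Hence
$\langle\gamma,\delta\rangle=\mathcal B(\delta,\phi)\lesssim\|\mathbf r\|_{4/3}$.
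Taking the supremum over $\gamma$ gives
$\|\delta\|_{4/3}\lesssim\|\mathbf r\|_{4/3}$. Finally, \eqref{eq:lin} and
\eqref{eq:hardy} give $\|\tau\|_{4/3}\lesssim\|\mathbf r\|_{4/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With $\bar U=m^{-1}\sum_iU_i$, we have
\begin{equation}
 \wh U_i-U_i=(\wh x-U^\circ)_i+(\wh o-\bar U),\qquad
 \wh x-U^\circ=\delta-(U-q)^\circ .
 \label{eq:split}
\end{equation}
Lemmas~\ref{lem:resid} and~\ref{lem:stab} and \eqref{eq:hardy} give
\begin{equation}
 \E\|\wh x-U^\circ\|_2^2\lesssim\log\log m/m+\eta^2.
 \label{eq:centered}
\end{equation}

It remains to bound the offset error. Fix $1\le t\le\log m$ and put
$\epsilon_t=\sqrt{t/m}+\eta$. With suitable constants, the following
statements hold together with probability at least $1-e^{-t}/2$. First,
$X_{4/3}\lesssim\sqrt{t/m}$ and $X_2\lesssim\log m/\sqrt m$. Second, all
sample moments of the $U_i$ of degree at most eight are within
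$O(\sqrt{t/m})$ of their expectations. The latter follows by truncating
$|U_i|$ at a multiple of $\sqrt{\log m}$ and applying Bernstein's
inequality. On this event,
\begin{equation}
 \|\sD\delta\|_{4/3}+\|U-q\|_{4/3}\lesssim\epsilon_t.
 \label{eq:43}
\end{equation}
Here we use the second bound of Lemma~\ref{lem:stab} if
$\eta\le m^{-1/4}$ and the first otherwise.

The spacing constraints and \eqref{eq:hardy} give $\|\wh x\|_8\lesssim1$.
For a cubic polynomial $P$ with bounded coefficients, H\"older's
inequality gives
\[
 \frac1m\sum_i|P(\wh x_i)-P(U_i^\circ)|
 \lesssim\|\wh x-U^\circ\|_{4/3}\bigl(1+\|\wh x\|_8^2+\|U^\circ\|_8^2\bigr)
 \lesssim\epsilon_t .
\]
The matrices $B^+$ and $\Omega$ are Lipschitz on $\Theta$, so
\eqref{eq:moments} gives $|\wh v-v|+|\wh w-2\mu v|\lesssim\epsilon_t$.
Since $2\wh v|\wh\mu-\mu|\le|\wh w-2\mu\wh v|$ and $|\wh\mu-\mu|\le2$, we
obtain $\max(v,\wh v)|\wh\mu-\mu|\lesssim\epsilon_t$. Using
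$\E U_1=a+B(\mu,\mu^2+v)^\top$ and $v,\wh v\le1$, we conclude that
\begin{equation}
 |\wh v-v|\lesssim\epsilon_t,\qquad
 |\wh o-\E U_1|\lesssim\epsilon_t/\max(v,\wh v).
 \label{eq:offset}
\end{equation}
The offset $\wh o$ is always bounded, and the event for $t=\log m$ fails
with probability at most $1/m$. Integrating over $t$ gives
$\E|\wh o-\E U_1|^2\lesssim\min\{1,(m^{-1}+\eta^2)/v^2\}$. Combine this with
\eqref{eq:split}, \eqref{eq:centered}, and
$\E|\bar U-\E U_1|^2\lesssim1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (minimax error and the value of labels)}

\begin{proof}
Theorem~\ref{thm:upper} with $\eta=0$ gives the unlabeled upper bound.
With labels, use $\wh x_i+m^{-1}\sum_kg(Y_k)$ and \eqref{eq:centered}. It
suffices to prove the two lower bounds separately.

\emph{The labeled lower bound.}
We use Assouad's method, with $G$ fixed. For $1\le k\le\log_2m$, let
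$D_k=[t_k,t_{k+1}]$, where $t_k=F_1^{-1}(1-2^{-k})$. By
Lemma~\ref{lem:quant}, its width is $w_k\asymp k^{-1/2}$, and on $D_k$ we
have $f_1(t)\asymp2^{-k}\sqrt k$ and $|t|\lesssim\sqrt k$. Fix a smooth
$\psi$ supported in $(0,1)$, with values in $[0,1]$ and equal to one on the
middle third. For a binary vector $\theta$, put
\[
 h_\theta(z)=z+\sum_k\theta_ka_kw_k\,\psi\Bigl(\frac{z-t_k}{w_k}\Bigr),
 \qquad a_k=\kappa\sqrt{2^k/m}\le\kappa .
\]
For small $\kappa$, this is an increasing diffeomorphism preserving each
$D_k$. Take $T_1=h_\theta^{-1}$ and leave the other sensors unchanged.

Change $\theta_k$ from $0$ to $1$. The likelihood ratio of one labeled
observation $(y,z)$ equals one unless $z_1\in D_k$. There it equals
\[
 (1+a_k\psi')\exp\bigl\{-b\xi-b^2(\Sigma^{-1})_{11}/2\bigr\},\qquad
 b=a_kw_k\psi,\quad\xi=\{\Sigma^{-1}(z-g(y))\}_1,
\]
with $\psi$ and $\psi'$ evaluated at $(z_1-t_k)/w_k$. Under $\theta_k=0$
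and given $(y,z_1)$, the variable $\xi$ is Gaussian with bounded variance
and mean $\{z_1-g_1(y)\}/\Sigma_{11}=O(\sqrt k)$. Since
$b\lesssim a_k/\sqrt k$, the chi-square divergence is
$O(a_k^22^{-k})=O(\kappa^2/m)$. The two sample laws are therefore within
$O(\kappa)$ in total variation.

Let $n_k$ count the $Z_{i1}$ in the middle third of $D_k$. Under
$\theta_k=0$, it is binomial with mean of order $m2^{-k}\ge1$. By the
Paley--Zygmund inequality, it exceeds half its mean with probability
bounded below independently of $\kappa$. For any estimator and data, the
two values of the block loss
\[
 \sum_{i:Z_{i1}\in D_k}\{\check U_{i1}-h_\theta(Z_{i1})\}^2
\]
sum to at least $a_k^2w_k^2n_k/2$. Integrate against the minimum of the two
sample densities. For a small constant $\kappa$, the two expected block
losses sum to at least a constant times $a_k^2w_k^2m2^{-k}\asymp1/k$.
Averaging over $\theta$, summing over $k$, and dividing by $m$ gives the
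lower bound of order $\log\log m/m$.

\emph{The offset lower bound.}
Let $Y=\mu\pm\sqrt v$ with equal probabilities, where $0\le\mu\le1/2$. Let
the drift subtract $o_\mu=a+B(\mu,\mu^2+v)^\top$. Since $g$ is quadratic,
$Z=\pm\sqrt v\,g'(\mu)+\varepsilon$. With
$\lambda=\sqrt v\,\Sigma^{-1/2}g'(\mu)$, the density of $\Sigma^{-1/2}Z$
relative to $\N(0,I)$ is $e^{-|\lambda|^2/2}\cosh(\lambda^\top x)$. Writing
$\dot\lambda=\partial_\mu\lambda$, the score for $\mu$ is
\[
 \dot\lambda^\top x\tanh(\lambda^\top x)-\dot\lambda^\top\lambda
 =O\{v(1+|x|^2)\}.
\]
The Fisher information is thus $O(v^2)$, and the Hellinger distance between
$\mu=0$ and $\mu=s$ is $O(vs)$. For $s=\kappa\min\{1,1/(v\sqrt m)\}$ and
small $\kappa$, the two sample laws are within $1/2$ in total variation.
At the same data, the two values of $U_i=Z_i+o_\mu$ differ by
$|B(s,s^2)^\top|\gtrsim s$. Le Cam's two-point argument gives risk at least
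a constant times $s^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:transfer} (length cost of drift)}

\begin{proof}
Constants may now depend on $C_0$. Put $\epsilon=\sqrt{\log m/m}$ and
$r'=\min(r,m+1-r)$. Intersect the event $\eta\le C_0\epsilon$, the event
used for \eqref{eq:43} with $t=\log m$, and the event that
$|U_{[r]j}-q_{[r]j}|\lesssim\epsilon\sqrt{m/r'}$ for all $r,j$. By
Lemma~\ref{lem:quant} and a union bound, the intersection has probability
at least $1-2/m$.

Let $z$ equal $m$ at position $[r]j$ and zero elsewhere, with
$r\le(m+1)/2$. Then $|(\sS z)_{kj}|\le m/k$ for $r\le k\le m/2$, and
$|(\sS z)_{kj}|\le1$ for other $k$. Larger $r$ is symmetric. Hence
\[
 |\delta_{[r]j}|=|\langle\sS z,\sD\delta\rangle|
 \le\|\sS z\|_4\|\sD\delta\|_{4/3}\lesssim(m/r')^{3/4}\epsilon .
\]
With \eqref{eq:split}, \eqref{eq:43}, and \eqref{eq:offset}, this gives
$|\wh U_*-U_*|\le\rho$ for large enough $C_1$. On the same event,
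\[
 I(U_*)\cap[-1,1]\subset\wh C\subset I(U_*)\pm2\Lambda\rho,
\]
which proves the coverage bound.

If $v$ is below a sufficiently large multiple of $\epsilon$, the length
bound follows from $|\wh C|\le2$. Otherwise \eqref{eq:offset} gives
$\wh v\ge v/2$ on the event. Each rank $R_{*j}$ is uniform, so
$\E(m/\bar R_j)^{3/4}\lesssim1$. The complement of the event contributes at
most $4/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} (coverage and oracle length)}

\begin{proof}
Write $K$ and $\Pi$ for the true $K_{\vartheta,G}$ and $\Pi_{\vartheta,G}$.

\emph{Coverage.}
The function $K$ is $1$-Lipschitz in each coordinate. Hoeffding's
inequality on the grid $\{1/m,\dots,1\}^d$ therefore shows that the
empirical distribution function of $W_1,\dots,W_m$ is uniformly within
$\delta_m$ of $K$, with probability at least $1-1/m$. Let $\mathcal E$ be
this event intersected with $\{\vartheta\in\wh\Theta\}$. On $\mathcal E$,
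the marginals give $\|\wh W_i-W_i\|_\infty\le\delta_m$ almost surely, for
all $i$ and for the test point. It follows that
$\|\wh K-K\|_\infty\le(d+1)\delta_m$, so $\Pi\in\wh{\mathcal M}$. Moreover,
$\wh C\supset I_{\wh k}(W_*)\cap[-1,1]$. The test pair is independent of
$(\wh k,\mathcal E)$, so
\[
 \Prob(Y_*\in\wh C)\ge(1-\beta-1/m)(1-\alpha+\beta+1/m)\ge1-\alpha .
\]

\emph{The confidence set shrinks.}
Suppose $\vartheta_n\to\vartheta$ and $K_{\vartheta_n,G_n}\to K$. Every
subsequence has a further subsequence on which $G_n$ converges weakly to
some $G'$. Along it, the laws of $(U,Y)$ converge weakly. Their sensor
marginal distribution functions converge uniformly, because the limits are
continuous. Hence $\Pi_{\vartheta_n,G_n}\to\Pi_{\vartheta,G'}$ and
$K_{\vartheta,G'}=K$. Apply Proposition~\ref{prop:id} with the marginal
distribution functions as drifts to obtain $G'=G$. Thus
$\wh{\mathcal M}$ lies in any given weak neighborhood of $\Pi$ with
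probability tending to one.

\emph{A nearly optimal rule is certified.}
Fix a small $\epsilon>0$. Since $Z$ is a measurable function of $W$, there
is a rule $I(W)\subset[-1,1]$ with coverage at least $1-\alpha$ and
expected length at most $L^*+\epsilon$. If its coverage equals $1-\alpha$,
replace it by $[-1,1]$ on a set of probability in $(0,\epsilon]$ where its
conditional coverage is below one. Such a set exists because $W$ has no
atoms. Coverage now exceeds $1-\alpha$. By Lusin's theorem, we can make the
endpoints continuous by changing them on a set of probability at most
$\epsilon$, small enough to preserve this strict inequality. Enlarge the
result by $2\epsilon$ and approximate it within $\epsilon$ by some
$I_{k_0}$.

Then $\E|I_{k_0}(W)|\le L^*+11\epsilon$, and the open set
$\{(w,y):y\in\operatorname{int}I_{k_0}(w)\}$ has $\Pi$-probability greater
than $1-\alpha$. By the portmanteau theorem and the previous step, $k_0$
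is certified with probability tending to one.

\emph{Length.}
Comparison with $k=1$ gives $\wh k\le k_m:=1+2/\sqrt{\delta_m}$, and
$k_m\delta_m\to0$. The Lipschitz bounds, Hoeffding's inequality, and a
union bound give
\[
 \max_{k\le k_m}\Bigl|\frac1m\sum_i|I_k(\wh W_i)|-\E|I_k(W)|\Bigr|\to0
 \quad\text{in probability}.
\]
On $\mathcal E$ we have $|\wh C|\le|I_{\wh k}(W_*)|+4k_m\delta_m$.
Comparing the objective at $\wh k$ and $k_0$ bounds the expected length,
given the fitting data, by $L^*+11\epsilon+o_{\Prob}(1)$. Since
$|\wh C|\le2$ and $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\end{document}
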